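# The Forgetful Encoder

Claude

*Autonomous unpublished manuscript*

### With $w$ Stacked Frames, the Optimal Local Loss of a Finite Latent POMDP Is $1/(w+1)$

**Abstract.** The Wasserstein Belief Updater certifies a finite latent model of a partially observable environment through local losses on rewards, transitions and observations. We ask how small these losses can be made if the encoder may use any number of latent states, random seeds, and the last $w$ states and observations. In the worst case, the answer is exactly $1/(w+1)$. Every environment has finite models that approach this value. Conversely, there are linear systems on the two-dimensional torus, and systems of rotating rigid bodies, in which no finite model beats it by more than a prescribed $\varepsilon$. Two actions already force a loss of $(1-o(1))/w$. As a consequence, the value guarantee can be vacuous for every finite model until the stack is about as long as the effective horizon.

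## 1 Introduction

An agent in a *partially observable Markov decision process* (POMDP) needs a model to compute its beliefs. The *Wasserstein Belief Updater* (WBU) of Avalos et al. (2024) learns such a model with access to the true state during training. An encoder maps each state-observation pair to one of finitely many latent states. Three *local losses* measure how well latent states predict rewards, next latent states and observations. Together with losses on the beliefs, they bound the gap between the values of the model and those of the environment. The guarantee is informative when the losses are small, but it does not say whether any finite model makes them small.

There are three natural ways to lower the losses: add latent states, randomize the encoder, and let it read several consecutive frames. In this paper, we determine what the three achieve together. With $w$ frames,

$$\sup_{\text{POMDP, policy}}\ \ \inf_{\text{finite latent model}}\ \big(L_{\mathcal R}+L_{\mathbf P}+L_{\mathcal O}\big)=\frac1{w+1}.$$

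The state is Markov and the encoder sees it, so old frames say nothing new about the dynamics. They help nonetheless, because they can serve as an imperfect clock. In the worst case, no other use of them does better.

The main difficulty is the lower bound, which must hold in one environment, with finitely many actions and observations, against models of every size. We prove it by estimating the probability of a long run of correct predictions in two ways. Expansion of the dynamics makes this probability superexponentially small. A loss below $1/(w+1)$ would keep it above an exponential.

**Other related work.** Local losses come from Gelada et al. (2019), and WBU uses their discrete form (Delgrange et al., 2023). These works bound value errors in terms of the losses. Work on approximate lumpability and bisimulation gives error bounds and algorithms for aggregating a given chain (Kiefer & Tang, 2021; Michel & Siegle, 2024). The closest negative results concern graphs. Backhausz & Szegedy (2018) show that random regular graphs do not approximately cover any fixed weighted graph. Garbe & Hladký (2024) show that partitions with nearly constant degrees can need tower-many parts. Both concern maps without memory. We know of no earlier determination of the attainable loss for encoders with memory.

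Several ingredients are classical. The constant $1/(w+1)$ and the cyclic rotations behind it appear in the decycling of de Bruijn graphs (Mykkeltveit, 1972). Monotonicity of sliding-window functions of independent variables is studied by Alon & Feldheim (2014). Our clock is the window minimum of Schleimer et al. (2003). Lemma C.1 is in the spirit of exchangeable arrays and hypergraph limits (Aldous, 1981; Elek & Szegedy, 2012), and Lemma C.2 uses the entropy method for counting paths (e.g., Kopparty & Rossman, 2011). The torus dynamics are those of the expanders of Margulis (1973) and Gabber & Galil (1981).

## 2 Background

### 2.1 Episodic POMDPs

A POMDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a finite observation set $\Omega$, transition and observation kernels $\mathbf P$ and $\mathcal O$, rewards $\mathcal R\in[0,1]$, and a discount $\gamma<1$. As in WBU, episodes start at a state $s_I$ and end at an observable state $s_{\rm reset}$. A policy is a fixed function of the action-observation history of the episode. We assume that episodes have finite expected length, and we take all expectations in the stationary regime.

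### 2.2 Latent Models and Local Losses

A *latent model* has a finite state set, kernels $\bar{\mathbf P}$ and $\bar{\mathcal O}$, rewards $\bar{\mathcal R}$, and a measurable encoder $\phi$. We call the encoder's output $Z_t$ the *code*. In WBU, $Z_t=\phi(s_t,o_t)$. Its guarantees hold in the zero-temperature limit, where the latent Wasserstein distance is the total variation distance $d_{TV}$. The local losses are then

$$L_{\mathcal R}=\mathbb E\,|\mathcal R(s_t,a_t)-\bar{\mathcal R}(Z_t,a_t)|,\qquad L_{\mathbf P}=\mathbb E\,d_{TV}\big(Q_{t+1},\bar{\mathbf P}(\cdot\mid Z_t,a_t)\big),$$

$$L_{\mathcal O}=\mathbb E\,d_{TV}\big(\mathcal O(\cdot\mid s_{t+1},a_t),\ \mathbb E_{o_{t+1}}\bar{\mathcal O}(\cdot\mid Z_{t+1})\big).$$

Here $Q_{t+1}$ is the law of $Z_{t+1}$ given $a_t$ and the encoder's input at time $t$, and $\mathbb E_{o_{t+1}}$ redraws only the last observation. We allow any decoder $\bar{\mathcal O}$ with values in $\Omega$. The model-quality theorem of Avalos et al. has the form

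$$\mathbb E_h|V(h)-\bar V(h)|\le\frac1{1-\gamma}\Big(L_{\mathcal R}+\frac{\gamma\|\bar{\mathcal R}\|_\infty}{1-\gamma}\,(L_{\mathbf P}+L_{\mathcal O})+L_{\rm bel}\Big),\tag{1}$$

where $V(h)$ and $\bar V(h)$ are the true and latent values of a history, and $L_{\rm bel}\ge0$ collects the belief losses.

## 3 Stacking the Frames

### 3.1 The Stacked Encoding

A *frame* is a triple $(s_t,o_t,u_t)$. The *seeds* $u_t$ are independent, uniform on $[0,1]$, and independent of the interaction. The *stack* $W_t$ consists of the last $w$ frames of the current episode and the actions between them. It is shorter at the start of an episode, and it is a single fixed symbol at $s_{\rm reset}$.

A *$w$-frame model* is a latent model with $Z_t=\phi(W_t)$. Its encoder is *deterministic* if it ignores the seeds. WBU is the deterministic case with $w=1$. Stacks are the states of a POMDP with the same observations and rewards, and for stacked encoders we read (1) in that POMDP.

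This raises two questions. *How small a loss can a stack always achieve? Can a large enough latent space do better?*

### 3.2 Guarantees and Their Limits

**Theorem 3.1 (Attainable loss).** *For every POMDP, policy, $w\ge1$ and $\varepsilon>0$, some $w$-frame model has*

$$L_{\mathcal O}=0,\qquad L_{\mathcal R}\le\varepsilon,\qquad L_{\mathbf P}\le\frac1{w+1}+\varepsilon .$$

*Its size is bounded in terms of $w$, $\varepsilon$, $|\mathcal A|$ and $|\Omega|$. The encoder can be deterministic if, almost surely, no non-reset state-observation pair recurs within $w$ steps of one episode.*

**Theorem 3.2 (Unavoidable loss).** *For every $w\ge1$ and $\varepsilon>0$, there is a POMDP in which, under the uniform policy and for any rewards, every $w$-frame model has*

$$L_{\mathbf P}+L_{\mathcal O}\ge\frac1{w+1}-\varepsilon .$$

*Apart from starts and resets, the POMDP can be taken to be any of the following:*

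- *(a) a deterministic linear system on the torus $\mathbb R^2/\mathbb Z^2$;*
- *(b) a deterministic system on $SO(3)^d$ whose actions are isometries;*
- *(c) a random walk on the torus with a single action, and hence a single policy.*

These two theorems give the identity in the introduction. Part (b) shows that chaotic dynamics are not needed, and part (c) that changing the policy need not help. The next result shows that a fixed pair of actions is asymptotically as hard as any environment. The *shears* of the torus are

$$(x_1,x_2)\mapsto(x_1+x_2,\ x_2),\qquad (x_1,x_2)\mapsto(x_1,\ x_1+x_2).$$

**Theorem 3.3 (Two actions suffice).** *Let the actions be the two shears, chosen uniformly. Start each episode at a uniform point, observe its cell in an $N\times N$ grid, and reset with probability $\rho$ per step. For every $\varepsilon>0$ there are $N$ and $w_0$ such that, if $w\ge w_0$ and $0<\rho\le w^{-2}$, every $w$-frame model has $L_{\mathbf P}+L_{\mathcal O}\ge(1-\varepsilon)/w$.*

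**Corollary 3.4 (The stack must span the horizon).** *If $w+1<\gamma/(1-\gamma)$, there is a POMDP in which, for any rewards and every $w$-frame model, the right side of (1) is at least $\mathbb E_hV(h)$.*

The quantity $\mathbb E_hV(h)$ is the error of predicting zero reward everywhere. For $\gamma=0.99$, the corollary applies to stacks of up to 97 frames, however the beliefs are learned.

*Remark.* Accurate finite models still exist. Take as latent states the histories of length at most $D$, with their true conditional rewards and observation laws, and emit uniform observations beyond that depth. From a history of length at most $D/2$, this model is exact for $D/2$ steps. The left side of (1) therefore tends to zero as $D\to\infty$. It is the certificate that cannot be made small.

## 4 Why the Answer Is $1/(w+1)$

**A clock made of minima.** A code predicts the next code if it contains a description of that code's law. With finitely many codes, such descriptions can be nested only to finite depth. We therefore assign a *level* to each stack, and each code describes only successors of lower level. The level is given by the smallest seed in the stack and by that seed's age. Barring ties, it falls at every step except when the smallest seed leaves, which has probability at most $1/(w+1)$ (Appendix A).

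**Scrambling systems.** For the lower bound, we first set resets aside. A *system* consists of a standard probability space $(X,\mu)$, a finite set $\mathcal A$ of measure-preserving bijections, and a finite partition of $X$ into *pixels*. It runs in its stationary regime: $x_t\sim\mu$ and $x_{t+1}=a_tx_t$, where $a_t$ is uniform and independent of the past. The observation is the pixel of $x_t$. A model is *faithful* if its code determines the current observation. We write $\Lambda$ for its transition loss in the system.

The relevant expansion concerns two points driven by the same actions. On $L^2(X\times X)$, define

$$U_aF(x,y)=F(ax,ay),\qquad T=\mathbb E_aU_a .$$

Let $\Pi$ be the orthogonal projection onto the functions fixed by every $U_a$, so that $\Pi U_a=\Pi$.

**Definition 4.1 (Scrambling).** A system is *$\lambda$-scrambling* if:

- **(S1)** $\|T-\Pi\|\le\lambda$, and $\Pi(h\otimes1)=\int h\,d\mu$ for all $h\in L^2(X)$;
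- **(S2)** $\|\Pi(p^{3/4}\otimes p^{3/4})\|_2^2\le\lambda$ for every bounded probability density $p$ supported in one pixel.

**Proposition 4.2.** *For every $w$ and $\varepsilon>0$ there is $\lambda>0$ such that every faithful $w$-frame model of a $\lambda$-scrambling system has $\Lambda\ge\frac1{w+1}-\varepsilon$.*

**Comparing long runs.** We measure the *resolution* of a code by the posterior density that it assigns to the true state. In a scrambling system, $w$ correct predictions almost always lower the resolution strictly. A union bound at this point would give only $\Lambda\gtrsim1/(2w)$. We iterate instead, and find that $mw$ consecutive correct predictions have probability at most $(4/m)^m$ as $\lambda\to0$ (Appendix B).

For the opposite estimate, suppose that the frames were independent. We could then arrange $w+1$ of them in a cycle. If $\Lambda<1/(w+1)$, all $w+1$ predictions around the cycle would be correct with positive probability, and this yields an exponential lower bound for long runs. The system itself need not have any cycles, but we construct independent frames in the limit $\lambda\to0$ (Appendix C). Appendix D builds the environments.

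## 5 Conclusion

In the worst case, the local losses of a finite latent POMDP are governed by the memory of its encoder. A stack of $w$ frames brings them to $1/(w+1)$, and neither more latent states nor randomization brings them lower. A guarantee that relies on these losses vanishing needs growing memory or assumptions on the dynamics.

**Future work.** Proposition 4.2 uses compactness, so it gives no explicit number of actions for Theorem 3.2. The models of Theorem 3.1 have tower-type size and are not meant for practice. We also do not know whether seeds can be removed from that theorem when states recur within a stack.

# Appendix

## A Proof of Theorem 3.1: Counting Down

**Levels.** Fix an integer $K$ and round each seed $u$ to $\lceil Ku\rceil\in\{1,\dots,K\}$. The reset stack has level $\ell=0$. For any other stack, let $v$ be its smallest rounded seed, and let $j\in\{0,\dots,w-1\}$ be the age of the latest frame attaining $v$. Set $\ell=wv-j\ge1$.

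A transition between non-reset stacks involves at most $w+1$ frames. Suppose that their rounded seeds are distinct and that the smallest does not belong to a departing frame. If the new frame has the smallest seed, then $v$ decreases. Otherwise $v$ is unchanged and $j$ increases. In both cases $\ell$ strictly decreases. Since the seeds are independent of the interaction,

$$\beta:=\mathbb P\big(\ell(W_{t+1})\ge\ell(W_t)>0\big)\le\frac1{w+1}+\frac1K\binom{w+1}2 .\tag{2}$$

**Codes.** Give the reset stack the code $\star$. Suppose that the stacks of level below $i$ have codes in a finite set $\mathcal Z_{<i}$. For a stack $W$ of level $i$, an action $a$ and $z\in\mathcal Z_{<i}$, let $\nu_a(z)$ be

$$\mathbb P\big(\ell(W_{t+1})<i,\ \phi(W_{t+1})=z\ \big|\ W_t=W,\ a_t=a\big),$$

rounded down to a multiple of $\varepsilon/(2|\mathcal Z_{<i}|)$. Let $\hat r_a$ be the current reward of $a$, rounded down to a multiple of $\varepsilon$, and let $o$ be the current observation. Define

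$$\phi(W)=\big(i,\ o,\ (\hat r_a)_{a},\ (\nu_a)_{a}\big).$$

This map is measurable. Its number of values is bounded in terms of $|\mathcal Z_{<i}|$, $\varepsilon$, $|\mathcal A|$ and $|\Omega|$. The recursion stops at level $wK$.

At this code, the model emits $o$, pays $\hat r_a$, and moves according to $\nu_a$, with the missing mass placed on $\star$. At $\star$, it uses the true observation, the true reward and the exact law of the next code. Thus $L_{\mathcal O}=0$ and $L_{\mathcal R}\le\varepsilon$.

The true and latent laws of the next code both dominate $\nu_a$, so their distance is at most $1-\sum_z\nu_a(z)$. Averaging gives $L_{\mathbf P}\le\beta+\varepsilon/2$. It remains to take $K$ large.

**Removing the seeds.** Suppose that pairs do not recur within $w$ steps. A standard Borel space has a refining sequence of finite partitions that separates points. We can therefore partition $\mathcal S\times\Omega$ so finely that the frames of a non-reset transition lie in distinct parts, except with arbitrarily small probability.

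Assign independent uniform numbers to the parts, and use these in place of the seeds. Then (2) holds on average over assignments, up to that small probability. Fix an assignment that does at least as well as the average. The resulting levels and codes ignore the seeds. ∎

## B Long Runs Are Rare

Fix a faithful $w$-frame model of a $\lambda$-scrambling system. Define the *success weight*

$$\sigma_t=\min\Big\{1,\ \frac{\bar{\mathbf P}(Z_t\mid Z_{t-1},a_{t-1})}{Q_t(Z_t)}\Big\}.$$

It is a function of frames $t-w,\dots,t$ and the actions between them. Since $1-d_{TV}(Q,Q')=\sum_z\min\{Q(z),Q'(z)\}$, we have $\mathbb E\sigma_t=1-\Lambda$.

For use in Theorem 3.2(c), we prove Proposition 4.2 in a slightly more general form. We allow $\bar{\mathbf P}$ to be any nonnegative weights satisfying

$$\mathbb E_a\sum_{z'}\bar{\mathbf P}(z'\mid z,a)\le1\quad\text{for all }z,\tag{3}$$

and we then take $1-\mathbb E\sigma_t$ as the definition of $\Lambda$.

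**Lemma B.1 (Domination).** *Let $\mathcal G$ be generated by the process up to time $0$ and the actions $a_0,\dots,a_{J-1}$. Let $K_J$ be the product of the latent transition matrices along these actions. Then*

$$\mathbb E\big[\sigma_1\cdots\sigma_J\,\mathbf 1\{Z_J=z'\}\mid\mathcal G\big]\le\min\big\{K_J(z'\mid Z_0),\ \mathbb P(Z_J=z'\mid\mathcal G)\big\}.$$

*Proof.* The second bound holds because $\sigma_t\le1$. Given $\mathcal G$ and $u_1,\dots,u_{t-1}$, the code $Z_t$ has law $Q_t$. The conditional expectation of $\sigma_t\mathbf 1\{Z_t=z\}$ is therefore at most $\bar{\mathbf P}(z\mid Z_{t-1},a_{t-1})$. The first bound follows by induction on $t$. ∎

Let $c_t$ be the list of the $w-1$ actions inside $W_t$. We also write $c_t$ for their composition. The state $x_t$ has law $\mu$ and is independent of $c_t$. Since actions are invertible, $W_t$ is determined by $c_t$, $x_t$ and its seeds. Define

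$$\Phi(z\mid c)=\mathbb P(Z_t=z\mid c_t=c),\qquad p_{c,z}(x)=\frac{\mathbb P(Z_t=z\mid c_t=c,\ x_t=x)}{\Phi(z\mid c)},$$

omitting pairs with $\Phi(z\mid c)=0$. Each $p_{c,z}$ is a bounded probability density, and by faithfulness it is supported in one pixel. Moreover, $\sum_z\Phi(z\mid c)\,p_{c,z}=1$ almost everywhere. The *resolution* at time $t$ is $r_t=p_{c_t,Z_t}(x_t)$. It is a function of $W_t$.

**Lemma B.2 (Success lowers the resolution).** *We have $\mathbb E[\sigma_1\cdots\sigma_w\,\mathbf 1\{r_w\ge r_0\}]\le\sqrt{2\lambda}$.*

*Proof.* Call the left side $S$. Write $c=c_0$, $a=a_0$ and $c'=c_w$. These three are independent, and $x_w=c'ax_0$. For codes $z,z'$, abbreviate $p=p_{c,z}$ and $p'=p_{c',z'}\circ c'$.

The stack $W_w$ contains only seeds drawn after time $0$. Hence

$$\mathbb P(Z_w=z'\mid\mathcal G)=\Phi(z'\mid c')\,p'(ax_0).$$

On the event $\{Z_0=z,\,Z_w=z'\}$, we have $r_0=p(x_0)$ and $r_w=p'(ax_0)$. Apply Lemma B.1 and bound the minimum by the geometric mean:

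$$S\le\mathbb E_{c,a,c'}\sum_{z,z'}\Phi(z\mid c)\sqrt{K_w(z'\mid z)\,\Phi(z'\mid c')}\int_{\{p'\circ a\,\ge\,p\}}p\,\sqrt{p'\circ a}\ d\mu .$$

On the domain of integration, the integrand is at most $p^{3/4}(p'\circ a)^{3/4}$. By (3), $\mathbb E_{a,c'}\sum_{z'}K_w(z'\mid z)\le1$. The Cauchy–Schwarz inequality now gives

$$S^2\le\mathbb E_{c,a,c'}\sum_{z,z'}\Phi(z\mid c)\,\Phi(z'\mid c')\Big(\int p^{3/4}(p'\circ a)^{3/4}d\mu\Big)^2=\langle F,TF'\rangle,$$

where

$$F=\mathbb E_c\sum_z\Phi(z\mid c)\,p^{3/4}\otimes p^{3/4},\qquad F'=\mathbb E_{c'}\sum_{z'}\Phi(z'\mid c')\,p'^{\,3/4}\otimes p'^{\,3/4}.$$

The function $F$ is the mean of $p^{3/4}\otimes p^{3/4}$ over a random density $p$ whose mean is the constant $1$. With $\tilde p$ an independent copy,

$$\|F\|_2^2=\mathbb E\Big(\int(p\tilde p)^{3/4}\Big)^2\le\mathbb E\Big[\int p\tilde p\ \int\sqrt{p\tilde p}\Big]\le\mathbb E\int p\tilde p=1 .$$

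The same argument gives $\|F'\|_2\le1$. By (S2), convexity and $\Pi U_a=\Pi$, both $\|\Pi F\|_2$ and $\|\Pi F'\|_2$ are at most $\sqrt\lambda$. By (S1),

$$\langle F,TF'\rangle=\langle\Pi F,\Pi F'\rangle+\langle F,(T-\Pi)F'\rangle\le2\lambda .\qquad∎$$

**Lemma B.3 (Superexponential decay).** *For every integer $m\ge1$,*

$$\mathbb E[\sigma_1\cdots\sigma_{mw}]\le m\sqrt{2\lambda}+(4/m+4\lambda)^m .$$

*Proof.* Apply Lemma B.2 to each of the $m$ blocks of $w$ steps. It then suffices to bound $\mathbb P(r_0>r_w>\dots>r_{mw})$ by the second term.

Attach an independent uniform tie-breaker to each of the disjoint stacks $W_0,W_w,W_{2w},\dots$ The result is a stationary Markov chain. Let $M$ be its transition operator.

For a function $h$ of one stack and its tie-breaker, let $\bar h(x)$ be its conditional mean given that the stack's first state is $x$. Then $Mh$ equals $\mathbb E_a\bar h(ax)$, evaluated at the last state $x$ of the preceding stack. Applying (S1) to $\bar h\otimes1$ gives

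$$\|Mh-\mathbb Eh\|_2\le\lambda\|h\|_2 .$$

Order stacks by resolution and then by tie-breaker. Cut this order into $m$ consecutive classes, each of probability $1/m$. For any two classes $D,D'$, the operator $\mathbf 1_DM\mathbf 1_{D'}$ has norm at most $1/m+\lambda$. Each sequence of $m+1$ classes therefore has probability at most $(1/m+\lambda)^m$.

Strictly decreasing resolutions produce a nonincreasing sequence of classes. There are $\binom{2m}{m+1}\le4^m$ such sequences. ∎

## C Small Loss Makes Long Runs Frequent

**Lemma C.1 (Independent frames in the limit).** *Fix $w$. Consider a sequence of $w$-frame models of $\lambda_n$-scrambling systems, with $\lambda_n\to0$. Along a subsequence, the success weights converge in finite-dimensional distributions to a process $g(V_{t-w},\dots,V_t)$, where the $V_t$ are i.i.d. and $g$ is measurable with values in $[0,1]$.*

*Proof.* We close the success weight under products and predictions, pass to a limit, and sample that limit from independent variables.

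*Step 1: closure.* Let $\mathcal T_0\subseteq\dots\subseteq\mathcal T_w$ be the smallest sets of formal expressions such that:

- $\sigma\in\mathcal T_w$;
- each $\mathcal T_d$ is closed under products;
- if $h\in\mathcal T_d$ and $d\ge1$, then $\mathsf Nh\in\mathcal T_{d-1}$.

These sets are countable. In each model, interpret expressions as stationary $[0,1]$-valued processes. Products are pointwise, and $(\mathsf Nh)_t$ is the conditional mean of $h_{t+1}$ given the frames up to time $t$ and the actions before time $t$. By induction and the Markov property, if $h\in\mathcal T_d$, then $h_t$ depends only on frames $t-d,\dots,t$ and the actions between them.

Let $G$ be any finite product of such processes, evaluated at times before $t$. Then

$$\mathbb E[h_tG]=\mathbb E[(\mathsf Nh)_{t-1}G].\tag{4}$$

If $h\in\mathcal T_0$, then $h_t$ depends only on $(x_t,u_t)$. Averaging out the seed and applying (S1) gives

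$$\big|\mathbb E[h_tG]-\mathbb Eh_t\,\mathbb EG\big|\le\lambda_n .\tag{5}$$

*Step 2: limit.* The array $(h_t)_{h,t}$ lies in the compact metrizable space $[0,1]^{\mathcal T_w\times\mathbb Z}$. Pass to a subsequence along which its law converges weakly. The limit is stationary, respects products, satisfies (4), and satisfies (5) with right side zero.

In the limit, put $Y^d_t=(h_t)_{h\in\mathcal T_d}$, and call the entries at times before $t$ the *past*. Every nonconstant monomial in $Y^d_t$ is almost surely one of its coordinates, and mixed moments determine laws on a cube. Hence (5) shows that $Y^0_t$ is independent of the past. Likewise, for $d\ge1$, (4) shows that the law of $Y^d_t$ given the past depends only on $Y^{d-1}_{t-1}$.

The vector $Y^{d-1}_t$ is a subvector of $Y^d_t$. It follows that the law of $Y^d_t$, given both the past and $Y^{d-1}_t$, depends only on $(Y^{d-1}_{t-1},Y^{d-1}_t)$.

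*Step 3: sampling.* Start from $Y^w_0$ with its limiting law. For $t=1,2,\dots$, and for $d=0,\dots,w$ in order, sample from the conditional laws of Step 2:

$$Y^0_t=\Psi_0(\xi^0_t),\qquad Y^d_t=\Psi_d\big(Y^{d-1}_{t-1},\,Y^{d-1}_t,\,\xi^d_t\big).$$

Here the $\xi^d_t$ are independent uniform variables. By stationarity, the measurable maps $\Psi_d$ do not depend on $t$. The sampled process has the limiting law.

Put $V_t=(\xi^0_t,\dots,\xi^w_t)$. By induction on $d$, for $t>d$ the vector $Y^d_t$ is a fixed function of $V_{t-d},\dots,V_t$. Since $\sigma_t$ is a coordinate of $Y^w_t$, the representation holds for $t>w$. Stationarity extends it to all finite-dimensional distributions. ∎

**Lemma C.2 (Closing the cycle).** *Let $\sigma_t=g(V_{t-w},\dots,V_t)\in[0,1]$, with the $V_t$ i.i.d. If $\delta:=1-(w+1)(1-\mathbb E\sigma_t)>0$, then $\mathbb E[\sigma_1\cdots\sigma_J]\ge\delta^J$ for every $J\ge1$.*

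*Proof.* Let $h(v_0,\dots,v_w)$ be the product of $g$ over the $w+1$ cyclic rotations of its arguments. Then $h\le g$. The inequality $\prod y_i\ge1-\sum(1-y_i)$ for $y_i\in[0,1]$ gives $\mathbb Eh\ge\delta$.

The density $q=h/\mathbb Eh$ is invariant under rotation. Its marginals on the first $w$ and on the last $w$ coordinates are therefore the same density $b$. Write $q_t=q(V_{t-w},\dots,V_t)$ and $b_t=b(V_{t-w+1},\dots,V_t)$.

Let $\mathbb Q$ be the probability measure with density $q_1\prod_{t=2}^J(q_t/b_{t-1})$, where $0/0=0$. It draws the first block from $q$, and each further variable from the conditional law under $q$ given the preceding $w$ variables. Under $\mathbb Q$, every block of $w$ consecutive variables thus has density $b$. By Jensen's inequality,

$$\mathbb E\prod_{t=1}^Jq_t\ \ge\ \mathbb E_{\mathbb Q}\prod_{t=1}^{J-1}b_t\ \ge\ \exp\big((J-1)\,\mathbb E[b\log b]\big)\ \ge\ 1 .$$

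Finally, $\sigma_t\ge\delta q_t$. ∎

**Proof of Proposition 4.2.** Suppose that it fails for some $w$ and $\varepsilon$. Then there are faithful models of $\lambda_n$-scrambling systems with $\lambda_n\to0$ and $1-\mathbb E\sigma_t<\frac1{w+1}-\varepsilon$.

The limit given by Lemma C.1 satisfies Lemma C.2 with $\delta\ge(w+1)\varepsilon$. For each fixed $m$, Lemma B.3 also passes to the limit. Therefore

$$\big((w+1)\varepsilon\big)^{mw}\le(4/m)^m\qquad\text{for all }m\ge1 .$$

This is false once $m>4\big((w+1)\varepsilon\big)^{-w}$. ∎

## D The Environments

### D.1 Adding Resets

A system and a number $\rho\in(0,1)$ define an episodic POMDP on $X\cup\{s_I,s_{\rm reset}\}$. The two new states have their own observations. From $s_I$, the next state is drawn from $\mu$. From $x$, action $a$ leads to $s_{\rm reset}$ with probability $\rho$ and to $ax$ otherwise. The reset state moves to $s_I$ with probability $1/2$ and otherwise stays.

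**Lemma D.1.** *Under the uniform policy, every $w$-frame model of this POMDP yields a faithful $w$-frame model of the system such that*

$$L_{\mathbf P}+L_{\mathcal O}\ge\frac{(1-\rho)^{w-1}}{1+3\rho}\,(\Lambda-\rho).$$

*Proof.* Observations are deterministic, so $L_{\mathcal O}=\mathbb P(\tilde o\ne o_{t+1})$ for $\tilde o\sim\bar{\mathcal O}(\cdot\mid Z_{t+1})$. Replace the code by $(Z_t,o_t)$, and the latent kernel by $\bar{\mathbf P}(z'\mid z,a)\,\bar{\mathcal O}(o'\mid z')$. The new model is faithful. The triangle inequality through the conditional law of $(Z_{t+1},\tilde o)$ bounds its transition loss by $L_{\mathcal O}+L_{\mathbf P}$.

An episode, including its reset, lasts $3+1/\rho$ steps on average. On average, $(1-\rho)^{w-1}/\rho$ of these steps have a stack made of $w$ frames in $X$. Conditionally on that event, the stack has its stationary law in the system. The law of the next code is then within distance $\rho$ of its law in the system. Restricting the loss to this event gives the claim. ∎

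### D.2 Shears

Let $\Sigma_{L,N}$ be the system on the torus whose actions are the $2^L$ words of length $L$ in the shears, and whose pixels form an $N\times N$ grid.

**Lemma D.2.** *For $0<\lambda<1$, the system $\Sigma_{L,N}$ is $\lambda$-scrambling whenever $2^{1-\lfloor L/2\rfloor/2}\le\lambda$ and $N^{-2}\le\lambda$.*

*Proof.* Let $T_1$ be the operator $T$ of the two shears, restricted to mean-zero functions on $X\times X$. These functions have a Fourier basis indexed by nonzero pairs $(v,v')\in\mathbb Z^2\times\mathbb Z^2$. The operator $U_a$ sends the index $(v,v')$ to $(a^{\top}v,a^{\top}v')$.

Define the *slope* $\kappa$ of an index as the ratio of the first to the second coordinate of its first nonzero vector, identifying $\infty$ with $-\infty$. The shears act on slopes by $\kappa\mapsto\kappa/(1+\kappa)$ and $\kappa\mapsto\kappa+1$. They map $[0,\infty)$ onto the disjoint intervals $[0,1)$ and $[1,\infty)$. Their inverses map $[-\infty,0)$ onto the disjoint intervals $[-1,0)$ and $[-\infty,-1)$.

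Let $D$ be the projection onto slopes in $[0,\infty)$. By this disjointness, $T_1$ preserves the range of $D$ and multiplies norms there by $2^{-1/2}$. The adjoint $T_1^*$ does the same on the range of $I-D$. Hence

$$\|T_1^{2l}\|\le\|T_1^lD\|+\|(I-D)T_1^l\|\le2^{1-l/2}.$$

The operator of $\Sigma_{L,N}$ on mean-zero functions is $T_1^L$, whose norm is thus at most $\lambda<1$. So $\Pi$ is the projection onto constants, and (S1) holds.

For a density $p$ on a pixel, Hölder's inequality gives $\int p^{3/4}\le N^{-1/2}$. Therefore $\|\Pi(p^{3/4}\otimes p^{3/4})\|_2^2=(\int p^{3/4})^4\le N^{-2}$, which is (S2). ∎

### D.3 Rotations

We use two published results.

1. For every prime $k\equiv1\pmod4$, there are $k+1$ rotations whose average has norm at most $2\sqrt k/(k+1)$ in every nontrivial irreducible unitary representation of $SO(3)$ (Lubotzky et al., 1986, 1987).
2. On a compact Lie group of dimension $n$, consider the best constant in $\|h_1*h_2\|_2\le C\|h_1\|_{4/3}\|h_2\|_{4/3}$ for functions supported in a neighborhood of the identity. As the neighborhood shrinks, it tends to the best constant on $\mathbb R^n$ (Bennett et al., 2020), which is $(16/27)^{n/4}$ (Beckner, 1975).

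**Lemma D.3.** *For every $0<\lambda<1$, there is a $\lambda$-scrambling system on some $SO(3)^d$ whose actions are left multiplications.*

*Proof.* Let $X=SO(3)^d$ with Haar measure. Take as actions all $d$-tuples of the rotations in result 1. Irreducible representations of $X$ are tensor products, so the same norm bound holds in each nontrivial one. Thus $\Pi$ averages over the diagonal left action of $X$, and (S1) holds for large $k$.

Let $h=p^{3/4}$, so that $\|h\|_{4/3}=1$, and put $\check h(x)=h(x^{-1})$. Then

$$\Pi(h\otimes h)(x,y)=(\check h*h)(x^{-1}y).$$

Left translation of $h$ leaves $\check h*h$ unchanged, so we may move its support close to the identity. If the pixels have small enough diameter, result 2 gives $\|\Pi(h\otimes h)\|_2\le2(16/27)^{3d/4}$. Taking $d$ large gives (S2). ∎

### D.4 Proofs of the Lower Bounds

**Proof of Theorem 3.2.** For (a) and (b), take $\lambda<1$ from Proposition 4.2 with error $\varepsilon/3$. Choose a $\lambda$-scrambling system from Lemma D.2 or D.3, and apply Lemma D.1 with $\rho$ small.

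For (c), use $\Sigma_{L,N}$, but let the environment draw the word $a$ without revealing it. The proof of Lemma D.1 is unchanged. It therefore suffices to bound the transition loss $\Lambda_1$ of a faithful model $\bar{\mathbf P}(z'\mid z)$ of the walk without resets.

Call a pixel *ambiguous* if its images under two distinct words meet a common pixel. Distinct words are distinct matrices, since they map the slopes $[0,\infty)$ to disjoint intervals. They therefore agree only on a null subset of the torus. Every point $x$ of an ambiguous pixel satisfies $\operatorname{dist}(ax,a'x)=O_L(1/N)$ for some $a\ne a'$. Hence the total measure $\alpha$ of the ambiguous pixels tends to zero as $N\to\infty$.

Define weights $\bar{\mathbf P}(z'\mid z,a)=2^L\,\bar{\mathbf P}(z'\mid z)$ if the pixel of $z$ is unambiguous and its image under $a$ meets the pixel of $z'$. Set all other weights to zero. For each pair $(z,z')$, at most one word receives a nonzero weight, so (3) holds.

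Let $Q^a$ be the law of the next code given the stack and the word $a$. At an unambiguous pixel, these laws have disjoint supports. Therefore

$$\sum_{z'}\min\big\{\mathbb E_aQ^a(z'),\ \bar{\mathbf P}(z'\mid z)\big\}=\mathbb E_a\sum_{z'}\min\big\{Q^a(z'),\ \bar{\mathbf P}(z'\mid z,a)\big\}.$$

It follows that $1-\Lambda_1\le\alpha+\mathbb E\sigma_t$. Proposition 4.2, which we proved under (3), gives $\Lambda_1\ge\frac1{w+1}-\frac\varepsilon3-\alpha$. Take $N$ large and then $\rho$ small. ∎

**Proof of Theorem 3.3.** The POMDP is the one obtained from $\Sigma_{1,N}$ in Section D.1. Fix $m\ge2$ with $\frac{m-1}{m+2}>1-\varepsilon$. By Proposition 4.2, there is $\lambda<1$ such that faithful $m$-frame models of $\lambda$-scrambling systems have loss at least $1/(m+2)$. Choose $N$ with $N^{-2}\le\lambda$, and put $L=\lceil w/(m-1)\rceil$. For large $w$, the system $\Sigma_{L,N}$ is $\lambda$-scrambling.

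Take a faithful $w$-frame model of $\Sigma_{1,N}$ with loss $\Lambda$, and sample it every $L$ steps. Encode each group of $L$ seeds as a single uniform seed. Since $(m-1)L\ge w$, the result is a faithful $m$-frame model of $\Sigma_{L,N}$, with kernel $K_L$. Summing Lemma B.1 over $z'$ bounds its loss by

$$1-\mathbb E[\sigma_1\cdots\sigma_L]\le L\Lambda .$$

(That lemma does not use scrambling.) Hence

$$w\Lambda\ge\frac{w}{L(m+2)}\longrightarrow\frac{m-1}{m+2}\qquad\text{as }w\to\infty .$$

For $\rho\le w^{-2}$, the factor in Lemma D.1 tends to $1$ and $w\rho\to0$. This proves the claim. ∎

**Proof of Corollary 3.4.** Apply Theorem 3.2(c) with $\varepsilon$ so small that $\frac\gamma{1-\gamma}\big(\frac1{w+1}-\varepsilon\big)\ge1$. The right side of (1) is then at least

$$\frac{L_{\mathcal R}+\|\bar{\mathcal R}\|_\infty}{1-\gamma}\ \ge\ \frac{\mathbb E\,\mathcal R(s_t,a_t)}{1-\gamma}\ =\ \mathbb E_hV(h),$$

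where the equality follows from stationarity. ∎
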